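# Optimal Estimation under Contamination that Avoids Part of the Model: A Total Weight Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent observations from a contaminated parametric model on $\mathbb R^m$. The family is smooth and identifiable from every set of positive measure, its parameter set is compact and convex, and the dimensions are fixed. To each contamination we attach an overlap profile $\omega(h)$. This is the least contaminating mass within distance $h$ of a set on which the model component has mass at least $p$, where $p\in(1/2,1)$ is fixed. For every nondecreasing bound $w$ on the profile, we prove that the minimax risk has the order of $\min[1,\inf_h\{w(h)+r_n(h)\}]$. With $L=3+\log(1/h)$, we have $r_n(h)=(nh^mL^3)^{-1/2}+(nh^mL)^{-1}$ when mass can only be added, and $r_n(h)=(nh^mL)^{-1/2}$ when it can also be removed. In each setting one estimator, which maximizes a sum of signed weights, attains the rate for all profiles at once. In particular, a fixed fraction of outliers at distance $h_n$ from an unknown majority region permits uniformly consistent estimation if and only if $nh_n^m\log n\to\infty$.

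## 1 Introduction

We consider how much of the bias caused by contamination can be removed when the contamination leaves part of the model undisturbed. Weighted likelihood methods are designed for this situation. They keep the observations that agree with the model and discount the rest, and their success is usually judged against the maximum likelihood estimator (MLE) computed with the outliers deleted. We determine the best accuracy that any method can reach in this situation.

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with distribution $G$ on $\mathbb R^m$, and let $\{F_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be the parametric family. We write
$$G=\lambda F_\theta+Q. \tag{1}$$
In the *outlier model*, $Q$ is a nonnegative measure, as in Huber (1964). In the *two-sided model*, $Q$ is a signed measure, so that inliers, heaping and truncation are also covered. If all we know is that $Q$ has total variation at most a small number $\epsilon$, the optimal error is of order $\epsilon+n^{-1/2}$; see Huber (1964), Donoho and Liu (1988) and Chen et al. (2016). This bound treats a distant cluster of outliers in the same way as a contamination that imitates a change in $\theta$.

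Lindsay (1994) and Markatou et al. (1998) measure agreement with the model through Pearson residuals. Majumder et al. (2021), whose paper is our starting point, use ratios of distribution functions instead. They allow a wide choice of weight functions with values in $[0,1]$, rank competing roots by their sums of weights, and ask how the choice of weight function affects the outcome. Their residual does not, however, isolate the undisturbed region. If a fraction $\epsilon$ of the data is placed at $y$, the population residual at the true parameter equals $\epsilon F_\theta(x)/\{1-F_\theta(x)\}$ at every point $x<y$ of the upper tail, however large $y$ may be.

Several authors have removed the bias under specific assumptions on $Q$. Cuesta-Albertos et al. (2008) treat contamination outside a central ellipsoid of an elliptical model. Kanamori and Fujisawa (2015) bound the bias when the contamination lies where the model density is small, and Klooster and Nielsen (2025) let the outliers diverge. Efron (2004) fits a null distribution to the central part of the data. Nguyen and Matias (2014) estimate $\lambda$ at the root-$n$ rate when $F_\theta$ is known and $Q$ vanishes on an interval. Kontonis et al. (2019) estimate a normal distribution truncated to an unknown set of limited complexity. Barua and Basu (2025) fit (1) with a kernel estimate of $Q$.

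The present work places no restriction on the position, shape or smoothness of the contamination. We summarize it by an overlap profile and find the minimax rate, including its logarithmic factors, for every bound on that profile. The results hold in any fixed dimension, for families with a compact convex parameter set that satisfy conditions (C1) and (C2) below. To our knowledge no such characterization was previously available. It contains the classical rate as a special case. It also shows that outliers need not be remote for their effect to be removable. It suffices that they keep a distance of larger order than $(n\log n)^{-1/m}$ from an unknown majority region, and this order is sharp. Such a distance may be much smaller than the spacing $n^{-1/m}$ of the observations.

Our tools have definite sources. The closest is Carpentier et al. (2021), who estimate the common mean of a Gaussian sequence in which some entries are shifted upward. We borrow their combination of Chebyshev polynomials with a Laplace transform, and the logarithmic exponent $3/2$ appears in their work. Fourier methods for shifts of either sign are used by Cai and Jin (2010) and Kotekal and Gao (2024). Lower bounds by moment matching go back to Lepski et al. (1999). The gain from $n$ to $n\log n$ is known for functionals of discrete distributions (Valiant and Valiant 2011; Wu and Yang 2019). We add a total weight criterion that brings these tools to bear on a vector parameter under arbitrary contamination. We also give a lower bound for the unbinned data in which the whole contamination is only of the order of the error it causes. This last feature makes the rate exact for every profile.

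Section 2 introduces the overlap profile, the residuals, the weights and the estimator. Section 3 gives examples of profiles, and Section 4 states the theoretical results. Section 5 concludes. The longer proofs are in the Appendix.

## 2 The Residual Function and the Weight Function

### 2.1 The Model and the Overlap Profile

Let $\Theta$ be compact and convex with nonempty interior. Let each $F_\theta$ have a Lebesgue density $f_\theta$ on a common open set $\mathcal X\subset\mathbb R^m$, with score $u_\theta=\nabla\log f_\theta$. We assume the following throughout.

- **(C1)** The functions $f_\theta(x)>0$ and $\nabla f_\theta(x)$ are continuous on $\Theta\times\mathcal X$, the function $\sup_\theta(f_\theta+|\nabla f_\theta|)$ is integrable, and the Fisher information is bounded on $\Theta$.
- **(C2)** For $\theta\ne\theta'$, $b\ne0$ and $c\in\mathbb R$, the subsets $\{f_\theta=cf_{\theta'}\}$ and $\{b^\top u_\theta=c\}$ of $\mathcal X$ are Lebesgue null.

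If $\mathcal X$ is connected and $f_\theta$ and $\nabla f_\theta$ are real analytic in $x$, then (C2) follows from identifiability and nonsingular information. The conditions therefore cover the multivariate normal, exponential, gamma and Cauchy families on compact convex parameter sets.

Put $\xi=(\theta,\lambda)\in\Xi=\Theta\times[1/2,2]$, $F_\xi=\lambda F_\theta$ and $f_\xi=\lambda f_\theta$. Fix $p\in(1/2,1)$. Let $A^h$ be the set of points within distance $h$ of $A$ in the maximum norm. The *overlap profile* of the decomposition $G=F_\xi+Q$ is
$$\omega(h)=\inf\{|Q|(A^h):A\text{ Borel},\ F_\xi(A)\ge p\},\qquad 0<h\le1,$$
with $\inf\emptyset=\infty$. It is nondecreasing in $h$. The set $A$ is unknown to the statistician and may have any shape.

The letters $c$ and $C$ denote positive constants that depend only on the family and on $p$.

### 2.2 The Residual Function

Let $\gamma=(p-1/2)/10$. By (C1) there is a finite union $R$ of half-open dyadic cubes, with closure in $\mathcal X$, such that $F_\zeta(R^c)\le\gamma$ for all $\zeta\in\Xi$. Choose $C_1\ge1$ so that the volume $|R|$ is at most $C_1$ and
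$$1/C_1\le f_\zeta\le C_1,\qquad |\nabla_\zeta f_\zeta|\le C_1\qquad\text{on }\Xi\times\bar R.$$
The residuals are obtained through the following steps.

1. Put $\nu=n/4$ and draw independent Poisson($\nu$) variables $M$ and $M'$. For a cube $B$, let $Y_B$ count the first $M$ observations that fall in $B$, and let $Y'_B$ count the next $M'$. Write $\hat G(B)=Y_B/\nu$.
2. At level $k$, let $\Pi_k$ be the partition of $R$ into dyadic cubes of side $2^{-k}$. Put $v=2^{-km}$, $\ell=\nu v$ and $D=\lfloor\eta k\rfloor$, where $\eta$ is a small constant.
3. Define the *resolution*
$$\rho=\rho_k=\begin{cases}\max\{(D^3\ell)^{-1/2},(D\ell)^{-1}\}&\text{in the outlier model},\\ (D\ell)^{-1/2}&\text{in the two-sided model}.\end{cases}$$
4. The residual of a cube $B\in\Pi_k$ at a candidate $\zeta\in\Xi$ is
$$\tau=\tau_B(\zeta)=\frac{G(B)-F_\zeta(B)}{\rho v}.$$

Up to a bounded factor, $\tau$ is the population Pearson residual measured in units of $\rho$. It is not observable.

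### 2.3 The Weight Function

We require that a weight be close to one when $\tau$ is near zero, and small or negative when $|\tau|$ is large. We impose this on the *expected* weight only. The observed weight may be negative or exceed one.

Write $\mu=\nu F_\zeta(B)$, and let
$$J(\phi)=\frac{\sin^2(D\phi/2)}{D^2\sin^2(\phi/2)}=\frac1{D^2}\sum_{j,l=1}^D\cos\{(j-l)\phi\}$$
be the Fejér kernel scaled to have maximum one. An even trigonometric polynomial in $\phi$ is an ordinary polynomial of the same degree in $x=\cos^2(\phi/2)$. Let $P$ be the polynomial with $P(x)=J(\phi)$. We use the convention $0^0=1$.

**Weight function 1 (outlier model).** Expand $1-\{1-P(x)\}^2=\sum_{j=0}^{2D}c_jx^j$. With $s=1/(D^2\rho\ell)=\min\{(D\ell)^{-1/2},1/D\}$, put
$$W_B(\zeta)=\sum_{j=0}^{2D}c_j\,e^{js\mu}(1-js)^{Y_B}.$$

**Weight function 2 (two-sided model, $\ell<D$).** Define $\phi_0\in[0,\pi]$ by $\cos^2(\phi_0/2)=e^{-\mu/D}$. Expand $1-\{1-J(\phi-\phi_0)\}\{1-J(\phi+\phi_0)\}=\sum_{j=0}^{2D}c_jx^j$, and put
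$$W_B(\zeta)=\sum_{j=0}^{2D}c_j(1-j/D)^{Y_B}.$$

**Weight function 3 (two-sided model, $\ell\ge D$).** With $s=\frac12\sqrt{D/\ell}$ and $y^*=2(C_1+1)\ell/\gamma$, put
$$W_B(\zeta)=\mathbf 1_{\{Y_B'\le y^*\}}\int_{-1}^1(1-|u|)\,e^{-\mathrm ius\mu}(1+\mathrm ius)^{Y_B}\,du.$$
The integral is real by symmetry.

**Lemma 1.** *There are constants $0<t_0\le1$ and $t_1\ge4$ such that, whenever $D\ge t_1$ and $\rho\le1/t_1$, the weight $W=W_B(\zeta)$ has the following properties.*

*(a) $EW\le1$, and $EW\le\gamma$ if $|\tau|>t_1$.*

*(b) $EW\ge1-\gamma$ if $|\tau|\le t_0$. Moreover $EW\ge0$, provided that $\tau\ge-t_0$ in the case of weight function 1.*

*(c) For every $K\ge1$, $EW^2\le e^{CKD}$, provided that $\tau\ge-KD^2$ in the case of weight function 1.*

Weights confined to $[0,1]$ cannot have these properties at our resolution when $D$ is large. To see this, compare the laws of $(Y_B,Y_B')$ at $\tau=0$ and at $\tau=2t_1$. Their Hellinger distance, and hence their total variation distance, is at most $C\rho\sqrt\ell$. For a function of these counts with values in $[0,1]$, properties (a) and (b) thus force $\rho\ge c\ell^{-1/2}$. Our resolution is at most $(D\ell)^{-1/2}$.

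### 2.4 The Total Weight Estimator

We say that $\zeta$ *$\delta$-fits* a measure $\Lambda$ at level $k$ if the cubes $B\in\Pi_k$ with $|\Lambda(B)-F_\zeta(B)|\le\delta v$ have total $F_\zeta$-mass at least $1/2+2\gamma$. The constants $\eta$, $k_0$, $c_0$ and $C_2$ are fixed in Appendix A.3. Let $k_n$ be the last level $k\ge k_0$ with $\rho_k\le1/t_1$.

1. For each $k_0\le k\le k_n$, fix a maximal $c_0\rho_k$-separated subset $\Xi_k$ of $\Xi$. Retain the points of $\Xi_k$ that $D^2\rho_k$-fit $\hat G$.
2. Among the retained points, let $\hat\xi_k$ maximize the total weight
$$S_k(\zeta)=\sum_{B\in\Pi_k}F_\zeta(B)\,W_B(\zeta).$$
If no point is retained, let $\hat\xi_k$ be a fixed element of $\Xi$.
3. Following Lepski (1990), let $\hat k$ be the smallest $k\ge k_0$ such that $|\hat\xi_k-\hat\xi_l|\le2C_2\rho_l$ for all $k\le l\le k_n$. Report $\hat\xi=(\hat\theta,\hat\lambda)=\hat\xi_{\hat k}$.

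If $M+M'>n$ or no level is available, we report a fixed element of $\Xi$. The randomization can be removed by averaging over $(M,M')$, which does not increase the risk.

## 3 Some Examples

**Unrestricted contamination.** If $|Q|(\mathbb R^m)\le\epsilon\le1-p$, the choice $A=\mathbb R^m$ gives $\omega\le\epsilon$.

**A shifted component.** Majumder et al. (2021) simulate from $0.8N(0,1)+0.2N(5,1)$. With $p=0.6$ and $A=(-\infty,0.675]$ we get $\omega(0.3)<10^{-5}$, although a fifth of the data are outliers.

**Atoms and intervals.** Suppose the model densities are uniformly bounded, and fix $p'>p$. If $Q$ consists of $k$ atoms and $\lambda\ge p'$, then $\omega(h)=0$ when $h$ is a small multiple of $k^{-1/m}$. On the line, the same holds if $Q$ is carried by $k$ intervals whose complement has $F_\xi$-mass at least $p'$.

**Smooth contamination.** Suppose $Q$ has a Hölder density of order $\beta\le1$ that vanishes on a bounded set of $F_\xi$-mass at least $p$. Then $\omega(h)=O(h^\beta)$. The set may have empty interior.

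**Truncation.** If $G$ is $F_\theta$ conditioned on an unknown set of probability at least $1/2$, then (1) holds with $Q\le0$ carried by the complement of that set. When the set is open, $\omega(h)=0$ for small $h$.

## 4 Theoretical Properties of the Total Weight Estimator

### 4.1 The Minimax Rate

For $0<h\le1$ let $L=3+\log(1/h)$ and
$$r_n(h)=\begin{cases}\dfrac1{\sqrt{nh^mL^3}}+\dfrac1{nh^mL}&\text{in the outlier model},\\[3mm] \dfrac1{\sqrt{nh^mL}}&\text{in the two-sided model}.\end{cases}$$
This function is continuous and decreasing in $h$, and $r_n(h)\ge cn^{-1/2}$. For a nondecreasing function $w$ on $(0,1]$, define
$$\mathcal R_n(w)=\min\Big[1,\ \inf_{0<h\le1}\{w(h)+r_n(h)\}\Big].$$

**Theorem 1.** *Assume (C1) and (C2). In either model, for every $n$ and every distribution $G=F_\xi+Q$ with $\xi\in\Xi$, the total weight estimator for that model satisfies*
$$E|\hat\xi-\xi|\le C\,\mathcal R_n(\omega).$$

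**Theorem 2.** *Assume (C1) and (C2). In either model, for every $n$, every nondecreasing $w:(0,1]\to[0,\infty)$ and every estimator $\tilde\theta$,*
$$\sup_{(\xi,Q):\ \omega\le w}E|\tilde\theta-\theta|\ge c\,\mathcal R_n(w).$$
*The bound remains true if the supremum is restricted to absolutely continuous $Q$ with $|Q|(\mathbb R^m)\le w(1)$.*

The constants do not depend on $w$, which may therefore vary with $n$. The estimator does not use $w$. It is thus minimax up to a constant on all the classes $\{\omega\le w\}$ simultaneously. The choice $w\equiv\epsilon\le1$ gives the classical order $\epsilon+n^{-1/2}$.

### 4.2 Consequences

**Corollary 1.** *Let $0<\epsilon\le1$ and $0<h<1$. In either model, the minimax risk over the contaminations with $|Q|(\mathbb R^m)\le\epsilon$ and $\omega(h)=0$ is of order*
$$n^{-1/2}+\min\{\epsilon,r_n(h)\}.$$
*For fixed $\epsilon$ and $h=h_n$, it tends to zero if and only if $nh_n^m\log n\to\infty$.*

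*Proof.* Apply both theorems with $w=\epsilon\mathbf 1_{(h,1]}$. We have $r_n(h_n)\to0$ exactly when $nh_n^mL\to\infty$. In the range $n^{-2}\le h^m\le n^{-1/2}$, $L$ is of order $\log n$. Above this range both $nh^mL$ and $nh^m\log n$ diverge, and below it both tend to zero. ∎

In particular, under the assumptions of the third example, contamination on $o(n\log n)$ atoms or intervals causes no asymptotic bias.

**Corollary 2.** *For fixed $\beta>0$, the minimax risk over the class $\{\omega(h)\le h^\beta\text{ for all }h\}$ is of order $(n\log^3n)^{-\beta/(2\beta+m)}$ in the outlier model and $(n\log n)^{-\beta/(2\beta+m)}$ in the two-sided model.*

*Proof.* Choose $h$ so that $h^\beta$ equals the stated rate. Then $r_n(h)$ has the same order. Since $h^\beta$ increases and $r_n(h)$ decreases, so does the infimum of their sum. ∎

**Corollary 3.** *Fix $G=F_\xi+Q$. If $|Q|(A)=0$ for some Borel set $A$ with $F_\xi(A)>p$, then $E|\hat\xi-\xi|\to0$. If $A$ can be taken open, then $E|\hat\xi-\xi|=O(n^{-1/2})$.*

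*Proof.* Take a compact $A_0\subset A$ with $F_\xi(A_0)\ge p$. As $h\downarrow0$ we have $A_0^h\downarrow A_0$, so $\omega(h)\to0$. If $A$ is open, then $A_0^h\subset A$ for small $h$. ∎

The majority level cannot be taken below $1/2$. In the $N(\theta,1)$ family, let $G$ have density proportional to $\max(f_a,f_{-a})$, with $a>0$. For both $\theta=a$ and $\theta=-a$, (1) holds with a nonnegative $Q$ that vanishes on an open half-line of $F_\xi$-mass $1/2$. For $p<1/2$, both profiles would vanish at small $h$.

### 4.3 Efficiency at the Model

Full efficiency can be added by a distance constraint, in the spirit of Maronna and Yohai (2015). Let $b_n\to\infty$ arbitrarily slowly. Report the MLE if it lies within $b_n/\sqrt n$ of $\hat\theta$, and report $\hat\theta$ otherwise. This adds at most $b_n/\sqrt n$ to the bound of Theorem 1. When $Q=0$, that theorem makes $\hat\theta$ root-$n$ consistent. If the MLE is also root-$n$ consistent, the modified estimator then equals the MLE with probability tending to one.

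## 5 Conclusion

The overlap profile refines the amount of contamination as a measure of difficulty. For the families considered here, every bound on the profile has an explicit minimax rate, and one estimator for each contamination model attains all these rates. The choice of weight function matters for this purpose. Signed weights resolve residuals below the sampling error of a cube, which weights in $[0,1]$ based on the counts of that cube cannot do.

The results concern orders of magnitude for i.i.d. data in fixed dimension, and the lower bound is a worst case over each profile class. We have not optimized the constants or studied the estimator numerically. Growing dimension, and outliers chosen after inspection of the sample, remain open.

## Appendix: Proofs

In A.1–A.4 we extend the sample to an infinite i.i.d. sequence and ignore the restriction $M+M'\le n$. Since $\Pr(M+M'>n)\le2/n$, this changes the risk by at most $C/n$. At each level the counts $Y_B,Y_B'$, $B\in\Pi_k$, are then independent Poisson variables with means $\nu G(B)$.

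### A.1 Proof of Lemma 1

Put $N=\nu G(B)$. Then $N-\mu=\rho\ell\tau$ and $\ell/C_1\le\mu\le C_1\ell$. Also $Ez^{Y_B}=e^{(z-1)N}$ for complex $z$.

Let $T_r$ be the Chebyshev polynomial of degree $r$. If $\sum_{j\le2D}c_jx^j$ is bounded by one on $[0,1]$, its coefficients in the basis $T_r(2x-1)$ are bounded by two. The coefficients of $T_r(2x-1)$ alternate in sign, so their absolute values sum to $T_r(3)\le6^r$. Hence, for weight functions 1 and 2,
$$\sum_j|c_j|\le3\cdot36^D. \tag{2}$$

*Weight function 1.* Here $EW=1-\{1-P(x)\}^2\le1$ with $x=e^{-\tau/D^2}$, and
$$P(x)=D^{-2}\sum_{j,l=1}^DT_{|j-l|}(2x-1).$$
For $\tau>0$ we have $0\le P\le1$ and $P\le1/\{D^2(1-x)\}\le1/\tau+1/D^2$. Thus $0\le EW\le2/\tau+2/D^2$.

For $y\ge1$, convexity gives $T_r(y)\ge1+r^2(y-1)$. Hence $P(x)\ge1+(D^2-1)(x-1)/3$ for $x\ge1$. When $\tau\le-4$ this yields $P\ge2$ and $EW\le0$.

Since $0\le T_r^{(j)}(1)\le r^{2j}$, we have $|T_r(y)-1|\le e^{r^2|y-1|}-1$. For $|\tau|\le1$ it follows that $|P-1|\le e^{4|\tau|}-1$. These three estimates give (a) and (b).

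For (c), put $\sigma=js\in[0,2]$. If $\tau\ge-KD^2$, then $N\ge\mu-K/s$. Therefore
$$E\{e^{\sigma\mu}(1-\sigma)^{Y_B}\}^2=e^{2\sigma\mu-(2\sigma-\sigma^2)N}\le e^{\sigma^2\mu+2Kj}\le e^{4(C_1+K)D},$$
where we used $j\le2D$ and $s^2\le1/(D\ell)$. Minkowski's inequality and (2) give (c).

*Weight function 2.* By (2), $|W|\le3\cdot36^D$, which gives (c). Define $\phi=\phi(N)\in[0,\pi)$ by $\cos^2(\phi/2)=e^{-N/D}$. Then $EW\in[0,1]$ and
$$J(\phi-\phi_0)\le EW\le J(\phi-\phi_0)+J(\phi+\phi_0).$$
Since $\sin\{(\phi+\phi_0)/2\}\ge\sin(|\phi-\phi_0|/2)\ge|\phi-\phi_0|/\pi$, we get
$$1-\tfrac12D^2(\phi-\phi_0)^2\le EW\le\frac{2\pi^2}{D^2(\phi-\phi_0)^2}.$$
Now $D\phi'(N)=(e^{N/D}-1)^{-1/2}\le\sqrt{D/N}$ and $\rho\ell=\sqrt{\ell/D}$. Thus
$$D|\phi-\phi_0|\le2\sqrt D\,|\sqrt N-\sqrt\mu|\le2\sqrt{C_1}\,|\tau|,$$
which gives (b).

If $|\tau|>t_1$, the interval between $\mu$ and $N$ contains an interval of length $t_1\rho\ell\le\ell$ with endpoint $\mu$. This lies in $[0,(C_1+1)\ell]$. Since $\ell<D$, we have $D\phi'\ge c\sqrt{D/\ell}$ there, with $c$ depending only on $C_1$. Hence $D|\phi-\phi_0|\ge ct_1$, which gives (a) for large $t_1$.

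*Weight function 3.* Since $s(N-\mu)=\tau/2$,
$$EW=\Pr(Y_B'\le y^*)\Big\{\frac{\sin(\tau/4)}{\tau/4}\Big\}^2.$$
If $|\tau|\le1$, then $N\le(C_1+1)\ell$, and the probability is at least $1-\gamma/2$ by Markov's inequality. This gives (a) and (b). Finally,
$$EW^2\le\Pr(Y_B'\le y^*)\,E(1+s^2)^{Y_B}\le(1-s^2)^{-y^*}E(1-s^2)^{Y_B'}\,e^{s^2N}=(1-s^2)^{-y^*}.$$
As $s^2\le1/4$, this is at most $e^{2s^2y^*}=e^{(C_1+1)D/\gamma}$. ∎

### A.2 Two Majorities Determine the Parameter

**Lemma 2.** *There are constants $C_0$ and $k_1$ with the following property. If $k\ge k_1$, $\Lambda$ is a nonnegative measure with $\Lambda(R)\le1+\gamma$, and both $\zeta$ and $\zeta'$ $\delta$-fit $\Lambda$ at level $k$, then $|\zeta-\zeta'|\le C_0\delta$.*

*Proof.* Consider the functions
$$\varphi=\int_0^1e^\top\nabla f_{\zeta+uae}\,du,\qquad |e|=1,\quad a\ge0,\quad \zeta,\ \zeta+ae\in\Xi.$$
By (C1) they form a compact subset of the continuous functions on $\bar R$. We have $\varphi=(f_{\zeta+ae}-f_\zeta)/a$ if $a>0$, and $\varphi=e^\top\nabla f_\zeta$ if $a=0$. By (C2), each $\varphi$ vanishes only on a null set.

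There is therefore $b>0$ such that $\{x\in R:|\varphi(x)|\le2b\}$ has volume at most $\gamma/C_1$ for every $\varphi$. Otherwise a uniform limit of such functions would vanish on a set of positive volume. By equicontinuity we can choose $k_1$ so that $R$ is a union of cubes of level $k_1$ and every $\varphi$ oscillates by at most $b$ on each of them.

Since $\Xi$ is bounded, we may assume $\delta|R|\le\gamma/2$ and $\zeta\neq\zeta'$. Let $U$ and $U'$ be the unions of the cubes on which the two fits hold. Each has $\Lambda$-mass at least $1/2+3\gamma/2$, so $\Lambda(U\cap U')\ge2\gamma$. Consequently $F_\zeta(U\cap U')>\gamma$, and $U\cap U'$ has volume greater than $\gamma/C_1$.

Some cube $B\subset U\cap U'$ therefore contains a point at which $|f_\zeta-f_{\zeta'}|>2b|\zeta-\zeta'|$. For this cube,
$$b|\zeta-\zeta'|v\le|F_\zeta(B)-F_{\zeta'}(B)|\le2\delta v.\qquad∎$$

### A.3 The Error at One Level

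Put
$$c_0=\frac{\gamma t_0}{4C_1^2},\qquad C_2=C_0t_1+1,\qquad K=C_1(C_0+1).$$
Choose $\eta\le1$ so small that the bound $e^{CKD}$ of Lemma 1(c) is at most $2^{k/8}\le v^{-1/8}$. Then choose $k_0\ge k_1$ so that $D\ge\max\{t_1,8(C_1+1)/\gamma\}$ for $k\ge k_0$.

**Lemma 3.** *If $k_0\le k\le k_n$ and $\omega(2^{-k})\le c_0\rho_k$, then $\Pr(|\hat\xi_k-\xi|>C_2\rho_k)\le Cv^{3/4}$.*

*Proof.* *Step 1: a grid point with large expected weight.* With $h=2^{-k}$, choose $A$ such that $F_\xi(A)\ge p$ and $|Q|(A^h)\le2c_0\rho$. The cubes of $\Pi_k$ that meet $A$ lie in $A^h$ and have total $F_\xi$-mass at least $p-\gamma$. Among them, those with $|Q|(B)>t_0\rho v/2$ have total volume at most $4c_0/t_0$, and hence mass at most $\gamma$. Let $\mathcal U$ be the collection of the others.

Take $\xi^*\in\Xi_k$ with $|\xi^*-\xi|\le c_0\rho$. For every cube, $|F_{\xi^*}(B)-F_\xi(B)|\le C_1c_0\rho v$. It follows that
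$$|\tau_B(\xi^*)|\le t_0\quad(B\in\mathcal U),\qquad\sum_{B\in\mathcal U}F_{\xi^*}(B)\ge p-3\gamma. \tag{3}$$
In the outlier model we also have $\tau_B(\xi^*)\ge-t_0$ for all $B$, since $G\ge F_\xi$. Write $\bar S(\zeta)=ES_k(\zeta)$. By Lemma 1(b), $\bar S(\xi^*)\ge p-4\gamma$.

*Step 2: the retained points.* For $B\in\mathcal U$ we have $G(B)\le(C_1+1)v$. By Chebyshev's inequality,
$$\Pr\{|\hat G(B)-F_{\xi^*}(B)|>D^2\rho v\}\le\frac{4(C_1+1)}{D^4\rho^2\ell}\le\frac{4(C_1+1)}D\le\frac\gamma2.$$
The $F_{\xi^*}$-mass of the cubes of $\mathcal U$ on which this happens has mean at most $\gamma$ and variance at most $2C_1v$. By (3), $\xi^*$ is retained except with probability $Cv$.

Further, $\Pr\{\hat G(R)>1+\gamma\}\le1/(\gamma^2\nu)$. This is at most $Cv^{3/4}$, because $\rho\le1$ implies $1/\nu\le Dv$. Outside these two exceptional events, Lemma 2 places every retained point in the nonrandom set
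$$\mathcal N=\{\zeta\in\Xi_k:|\zeta-\xi^*|\le C_0D^2\rho\},$$
which has at most $CD^{2d+2}$ elements.

*Step 3: the maximizer.* In the outlier model, $\tau_B(\zeta)\ge-C_1|\zeta-\xi|/\rho\ge-KD^2$ for all $\zeta\in\mathcal N$ and all $B$. In both models, Lemma 1(c) and independence therefore give
$$\operatorname{Var}S_k(\zeta)\le2C_1v^{7/8},\qquad \zeta\in\mathcal N.$$
Thus $|S_k-\bar S|\le\gamma$ throughout $\mathcal N$, except with probability $CD^{2d+2}v^{7/8}\le Cv^{3/4}$.

Outside all the exceptional events, $\bar S(\hat\xi_k)\ge p-6\gamma$. By Lemma 1(a), the cubes with $|\tau_B(\hat\xi_k)|\le t_1$ then have $F_{\hat\xi_k}$-mass at least $p-8\gamma=1/2+2\gamma$. So $\hat\xi_k$ $t_1\rho$-fits $G$, and by (3) the same is true of $\xi^*$. Lemma 2 gives $|\hat\xi_k-\xi|\le C_0t_1\rho+c_0\rho\le C_2\rho$. ∎

### A.4 Proof of Theorem 1

For $k\ge k_0$ we have $D\ge4$, and $D$ increases by at most one from level to level. Since $\sqrt2\,(4/5)^{3/2}>1$, it follows that $1<\rho_{k+1}/\rho_k\le2^m$. Also $\rho_k\le Cr_n(2^{-k})$ and $\rho_k\to\infty$. The error is always bounded by the diameter of $\Xi$. If no level is available, then $n$ is bounded and there is nothing to prove.

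Fix $h$ with $\omega(h)<\infty$. Let $k$ be the smallest level $k\ge k_0$ with $2^{-k}\le h$ and $\omega(h)\le c_0\rho_k$. Either $k=k_0$ or one of these inequalities fails at $k-1$. In each case
$$\rho_k\le C\{\omega(h)+r_n(h)\}. \tag{4}$$
If $k>k_n$, the right side is bounded below and the required bound is trivial. Otherwise Lemma 3 applies at every level $l$ with $k\le l\le k_n$.

Let $l^*$ be the largest such level with $|\hat\xi_l-\xi|>C_2\rho_l$, and put $l^*=k-1$ if there is none. If $l^*<k_n$, the level $l^*+1$ passes the test in step 3 of Section 2.4. Hence $\hat k\le l^*+1$ and $|\hat\xi-\xi|\le3C_2\rho_{l^*+1}$. If $l^*=k_n$, then $|\hat\xi-\xi|\le C\rho_{l^*+1}$ because $\rho_{k_n+1}>1/t_1$. Therefore
$$E|\hat\xi-\xi|\le C\rho_k+C\sum_{l=k}^{k_n}\rho_l\,2^{-3lm/4}.$$
For $l\le k_n$ we have $\rho_l\le(\nu2^{-lm})^{-1/2}$, so the sum is at most $Cn^{-1/2}\le Cr_n(h)$. Use (4) and take the infimum over $h$. ∎

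### A.5 Two Priors with Matching Moments

The bound on the first absolute moment in the next lemma will control the total mass of the contamination.

**Lemma 4.** *For every $\kappa\in(0,1)$ there is $K_0\ge3$ with the following property. For every integer $D\ge1$ and every $a\in[1,D]$, there are probability measures $\pi_0,\pi_1$ on $[-3a,K_0D^2/a]$ that have the same first $D$ moments and satisfy*
$$\pi_i(\{i\})\ge1-\kappa,\qquad\int|z|\,d\pi_i(z)\le K_0,\qquad i=0,1.$$
*For $a=1$ they can be chosen so that $\pi_i$ is carried by $[i,K_0D^2]$.*

*Proof.* Let $\alpha\in(0,1]$. For the first assertion put $x_1=a\alpha/D$ and $y=-\alpha$. For the second put $a=1$, $x_1=0$ and $y=\mathrm i\alpha$. In both cases let
$$x_0=x_1+y/D,\qquad\delta=\cos x_0-\cos x_1,\qquad z(x)=\frac{\cos x_0-\cos x}\delta.$$
In the first case $\delta\ge2(x_1^2-x_0^2)/\pi^2$, and in the second $\delta=\cosh(\alpha/D)-1$. In both, $\delta\ge a\alpha^2/(5D^2)$.

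We have $z(x_0)=0$ and $z(x_1)=1$. On the real line, $z\le1+2/\delta\le11D^2/(a\alpha^2)$. Moreover $z\ge-x_0^2/(2\delta)\ge-3a$ in the first case, and $z\ge1$ in the second.

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and has support in $(-2,2)$. Put
$$\psi(u)=\chi(u)(e^{\mathrm iuy}-1),\qquad V(x)=\frac1{2\pi}\sum_{j\in\mathbb Z}\psi(j/D)e^{-\mathrm ijx}.$$
Both $\psi$ and its fourth derivative are bounded by $C\alpha$. Direct estimation and four summations by parts give $|V(x)|\le C\alpha D\min\{1,(D|x|)^{-4}\}$ on $[-\pi,\pi]$. Thus
$$\int_{-\pi}^\pi|x|^r|V(x)|\,dx\le C\alpha D^{-r},\qquad r=0,1,2. \tag{5}$$

For every trigonometric polynomial $H$ of degree at most $D$,
$$\int_{-\pi}^\pi H(x_1+x)V(x)\,dx=H(x_0)-H(x_1),$$
as one checks on $H(x)=e^{\mathrm ijx}$. Apply this to $H=z^r$ for $0\le r\le D$ and take real parts. Let $\mu_\pm$ be the images of the measures $(\operatorname{Re}V)^\pm dx$ on $[-\pi,\pi]$ under $x\mapsto z(x_1+x)$. We find that $\mu_-$ plus a unit mass at $0$, and $\mu_+$ plus a unit mass at $1$, have the same moments of orders $0,\dots,D$.

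Normalize these two measures to obtain $\pi_0$ and $\pi_1$. By (5) their common mass lies between $1$ and $1+C\alpha$, so $\pi_i(\{i\})\ge1-\kappa$ for a small $\alpha$ depending only on $\kappa$. Finally, $|z(x_1+x)-1|\le(x_1|x|+x^2)/\delta$. By (5),
$$\int|z-1|\,d\mu_\pm\le\frac{C\alpha}{\delta}\Big(\frac{x_1}D+\frac1{D^2}\Big)\le\frac C\alpha.$$
A large $K_0$ completes the proof. ∎

### A.6 Proof of Theorem 2

Let $\mathcal R$ denote the restricted supremum in the theorem. Fix an interior point $\theta_0$ of $\Theta$ and a unit vector $e$. Since the information is bounded, the Hellinger distance between $F_{\theta_0}$ and $F_{\theta_0+\Delta e}$ is at most $C\Delta$. Le Cam's two-point argument with $Q=0$ therefore gives $\mathcal R\ge cn^{-1/2}$. We shall show that, for a constant $h_0$,
$$\mathcal R\ge c\min\{1,w(h),r_n(h)\}\qquad\text{for all }h\le h_0. \tag{6}$$

This suffices. If $\mathcal R_n(w)\le2r_n(h_0)$, the parametric bound proves the theorem. Otherwise there is $h<h_0$ with $r_n(h)=\mathcal R_n(w)/2$. For this $h$ we must have $w(h)\ge\mathcal R_n(w)/2$, and (6) applies.

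*Step 1: the construction.* Put $\kappa=(1-p)/\{40(1+3^m)\}$. Choose a compact $R'\subset\mathcal X$ with $F_\theta(R')\ge1-\kappa$ for all $\theta$. Choose $h_0\le1$ so that $R''=(R')^{2h_0}\subset\mathcal X$. Fix $h\le h_0$ with $w(h)>0$, tile $\mathbb R^m$ by a grid of cubes of side $h$, and let $\Pi$ be the collection of those contained in $R''$. In this proof $D=\lceil C_3L\rceil$, where $C_3\geq1$ is so large that $e^{-D}\#\Pi\le1/10$.

Let $\Delta=c_1\min\{1,w(h),r_n(h)\}$, with a small constant $c_1$ to be chosen last, and let $\theta_1=\theta_0+\Delta e$. With $b=\max_{\Theta\times R''}|u_\theta|$, define
$$g_0=f_{\theta_0},\qquad g_1=\exp(b\Delta)f_{\theta_1},\qquad g_z=g_0+z(g_1-g_0).$$
By (C1), there is a constant $C_4$ such that
$$0\le g_1-g_0\le C_4\Delta g_0\ \text{ on }R'',\qquad\int|g_1-g_0|\le C_4\Delta. \tag{7}$$

In the outlier model, take $a=1$ and the priors from the second assertion of Lemma 4. In the two-sided model, take $a=\min\{D,1/(6C_4\Delta)\}$, which is at least one for small $c_1$, and the priors from the first assertion. In both cases $g_z\ge g_0/2$ on $R''$ for all $z$ in the supports.

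Under hypothesis $i\in\{0,1\}$, draw $z_B\sim\pi_i$ independently for $B\in\Pi$. Let $g=g_{z_B}$ on each $B\in\Pi$, and $g=\max(g_0,g_1)$ elsewhere. Put $Z=\int g$ and $q=g-g_i$. The distribution $G$ with density $g/Z$ satisfies (1) with parameter $\theta_i$, with $\lambda=\int g_i/Z$, and with $Q$ of density $q/Z$. In the outlier model $q\ge0$.

*Step 2: membership in the class.* Let $A$ be the union of the cubes $B$ that meet $R'$ and satisfy $z_{B'}=i$ for all $3^m$ cubes $B'$ equal or adjacent to $B$. All these neighbours belong to $\Pi$. We have $|Q|(A^h)=0$, and by Lemma 4 and (7),
$$EF_{\theta_i}(A^c)\le(1+3^m)\kappa,\qquad E\int|q|\le(K_0+1)C_4\Delta.$$
For small $c_1$, Markov's inequality shows that, with probability at least $0.9$,
$$F_{\theta_i}(A^c)\le\frac{1-p}2,\qquad\int|q|\le\min\Big\{\frac{w(h)}2,\frac{1-p}4\Big\}.$$
On this event $Z\ge7/8$ and
$$|\lambda-1|\le|Q|(\mathbb R^m)\le\min\{w(h),(1-p)/2\}.$$
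Hence $\lambda F_{\theta_i}(A)\ge p$. The profile thus vanishes on $(0,h]$ and is at most $w(h)$ on $(h,1]$. So $G$ belongs to the restricted class.

*Step 3: the hypotheses are hard to distinguish.* Suppose we observe a Poisson process with intensity $20ng$. Under either hypothesis its restrictions to the cubes of $\Pi$ and to the remaining set are independent. The law of the last restriction does not depend on the hypothesis.

Put $z^*=K_0D^2/a\ge3a$. On a cube $B$, let $\mathcal L_z$ be the likelihood ratio of the process with intensity $20ng_z$ to the process with intensity $20ng_{z^*}$. Under the latter,
$$E\,\mathcal L_z\mathcal L_{z'}=\exp\{(z^*-z)(z^*-z')\sigma^2\},\qquad\sigma^2=20n\int_B\frac{(g_1-g_0)^2}{g_{z^*}}.$$
Expand the exponential. Since the first $D$ moments match and $0\le z^*-z\le2z^*$,
$$E\Big\{\int\mathcal L_z\,d(\pi_0-\pi_1)(z)\Big\}^2\le\sum_{j>D}\frac{(2z^*\sigma)^{2j}}{j!}. \tag{8}$$

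On $B$, the function $g_{z^*}$ is at least $g_0$ and at least $z^*(g_1-g_0)$. By (7),
$$(2z^*\sigma)^2\le Cnh^m\min\{(z^*\Delta)^2,\ z^*\Delta\}.$$
In the outlier model the right side is at most $Cnh^m\min(D^4\Delta^2,D^2\Delta)$. Here $\Delta$ is at most $2c_1(nh^mL^3)^{-1/2}$ or at most $2c_1(nh^mL)^{-1}$. In the two-sided model, either value of $a$ gives the bound $Cnh^mD^2\Delta^2$, and $\Delta\le c_1(nh^mL)^{-1/2}$.

In every case $(2z^*\sigma)^2\le Cc_1D\le e^{-3}D$ for small $c_1$. Since $j!\ge(j/e)^j$, the right side of (8) is at most $\sum_{j>D}e^{-2j}\le e^{-2D}$. The two marginal laws on $B$ are therefore within $e^{-D}$ in total variation. Summing over $\Pi$, the marginal laws of the whole process are within $1/10$.

*Step 4: conclusion.* Apply $\tilde\theta$ to $n$ points of the process, drawn at random without replacement, and decide for the nearer of $\theta_0$ and $\theta_1$. If there are fewer than $n$ points, decide arbitrarily. On the event of Step 2, there are at least $n$ points with probability at least $0.9$. Given this and $g$, the selected points are i.i.d. from $G$.

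By Markov's inequality, each error probability of this test is at most $0.2+2\mathcal R/\Delta$. By Step 3, the two error probabilities sum to at least $0.9$. Hence $\mathcal R\ge\Delta/8$, which proves (6). ∎
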